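# Versatile privacy noise for piecewise analytic regression: a necessary and sufficient condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data provider adds independent noise of a known law to the covariates and publishes the result once. We determine which noise laws allow every regular, correctly specified, piecewise analytic regression model to be estimated afterwards at the root-$n$ rate. The models are conditional mean models of fixed dimension, with a bounded response and an unknown covariate density bounded above and below on a ball. They include regularly parametrized generalized linear models, splines and ReLU networks.

For an arbitrary noise law in any dimension, all these models are root-$n$ estimable if and only if one family of one-parameter linear models is. For univariate or spherically symmetric noise, this is equivalent to the convergence of a logarithmic integral. If such a noise has a finite moment of some positive order, and its characteristic function $\varphi$ has radially nonincreasing modulus, the criterion is $\int \log|\varphi(t)|\,(1+t^2)^{-1}dt>-\infty$. Noise with independent coordinates is decided coordinate by coordinate. Thus Laplace noise, which gives pure local differential privacy, serves all these models with asymptotically normal estimators, while Gaussian, logistic and Student noise do not. In contrast, median regression is not root-$n$ estimable under any fixed pure locally private mechanism that randomizes the covariates without seeing the response.

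**Keywords:** Differential privacy; measurement error; Beurling–Malliavin theorem; semiparametric information; quantile regression.

## 1. Introduction

A provider of sensitive data often has to publish before knowing what analysts will compute. Mechanisms that perturb a statistic or the steps of an algorithm are tied to one task (Dwork et al., 2006; Duchi, Jordan and Wainwright, 2018). A file of noisy records can instead be analysed any number of times, and extended as new records arrive, at no further privacy cost. The analyst then faces a measurement error problem whose error law was chosen by the provider.

Lu, Chen and Qiu (2025) call a release *versatile* when it has these properties and supports general estimation tasks. They point out that the usual corrections for Gaussian and Laplace noise need a smooth loss, which excludes the ReLU activation and the check loss. Their remedy is zero-inflated multivariate Laplace (ZIL) noise, for which they obtain root-$n$ M-estimators without smoothness. The price is that each record is published unchanged with a fixed probability $\delta$. This raises two design questions: which noise laws are versatile, and is such disclosure needed?

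We answer these questions for correctly specified regression. Call a noise law versatile if it permits root-$n$ estimation in every regular piecewise analytic conditional mean model, as defined in Section 2. Earlier work on errors in variables gives sufficient conditions for particular families of error laws (Taupin, 2001; Hong and Tamer, 2003; Butucea and Taupin, 2008). We know of no earlier necessary and sufficient condition.

Our first theorem places no assumption on the noise. It shows that versatility is equivalent to root-$n$ estimability of the coefficient of a single known tent function, for every width of the tent and every size of the design ball. It is also equivalent to the existence of arbitrarily localized functions that have unbiased estimators of finite variance. A noise law that can handle these linear models can therefore handle regular deep networks too.

Our second theorem turns this into an integral test for univariate, spherically symmetric and coordinatewise independent noise. Laplace noise passes, so zero inflation is unnecessary for these models. Logistic noise can be calibrated to the same pure privacy level and fails, as does Gaussian noise.

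Quantile regression behaves differently. If the covariates are randomized separately from the response, by any fixed mechanism with finite $\chi^2$-information, then median regression is not root-$n$ estimable. This covers every pure locally private mechanism, and shows that some departure from pure privacy is unavoidable in the quantile regression setting of Lu, Chen and Qiu.

Our positive results require a correct mean model, which the ZIL method does not. They concern rates in fixed dimension, and make no claim about constants or computing time.

Section 2 sets out the models, Section 3 characterizes versatile noise, and Section 4 constructs the estimators. Section 5 treats median regression and Section 6 concludes. All proofs are in the supplementary material at the end.

## 2. Background on Noise Addition and Regression Models

Let $B_r$ be the closed Euclidean ball of radius $r$ about the origin of $\mathbb R^d$, and let $\mu_L$ be the uniform distribution on $B_L$. We write $e_t(x)=e^{it^\top x}$ and $\widehat D(t)=\int D(x)e^{-it^\top x}dx$. The constants $c,C>0$ may change from line to line.

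The records $(X_i,Y_i)\in B_L\times[0,1]$, $i\le n$, are i.i.d. The provider releases
$$
\tilde X_i=X_i+Z_i,\qquad \tilde Y_i=Y_i+Z_i'. \tag{2.1}
$$
Here $Z_i$ has a known law $K$ on $\mathbb R^d$ with characteristic function $\varphi$. The variable $Z_i'$ has a fixed law with mean zero and finite variance, and may be zero. All noise variables are independent of each other and of the data.

**Definition 2.1.** A Markov kernel $M$ applied to each record is *$\varepsilon$-locally differentially private* ($\varepsilon$-LDP) if $M(S\mid u)\le e^\varepsilon M(S\mid u')$ for all records $u,u'$ and all measurable $S$.

A regression model specifies
$$
\mathbb E(Y\mid X)=m_{\theta_0}(X),\qquad \theta_0\in\Theta,
$$
for known measurable functions $m_\theta:B_L\to[0,1]$ and a compact convex $\Theta\subset\mathbb R^p$ with nonempty interior. The covariate has an unknown density $g$ with respect to $\mu_L$, with $1/2\le g\le2$. The law of $(X,Y)$ is otherwise unrestricted.

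**Condition 1 (piecewise analyticity).** (i) $|m_\theta(x)-m_{\theta'}(x)|\le C|\theta-\theta'|$ for all $x,\theta,\theta'$. (ii) For each $\theta\in\Theta$ and almost every $x$, the map $(x',\theta')\mapsto m_{\theta'}(x')$ agrees near $(x,\theta)$ with a real analytic function.

**Condition 2 (regularity).** (i) If $\theta\ne\theta'$, then $m_\theta\ne m_{\theta'}$ in $L^2(\mu_L)$. (ii) For each $\theta$, the components of $\dot m_\theta=\nabla_\theta m_\theta$ are linearly independent in $L^2(\mu_L)$.

Condition 1 allows kinks that move with $\theta$ and jumps at fixed places. It holds for analytic links, for continuous splines with free knots, and for ReLU networks in which no pre-activation vanishes on a set of positive measure. Condition 2 is the standard requirement for the root-$n$ rate without noise. For a network, it requires removing symmetries and redundant parameters.

Let $R_n=\inf_{\hat\theta}\sup\,(\mathbb E|\hat\theta-\theta_0|^2)^{1/2}$ be the minimax risk from the release (2.1), with the supremum over all laws in the model.

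**Definition 2.2.** The law $K$ is *versatile* if $R_n=O(n^{-1/2})$ for every $L$ and every model satisfying Conditions 1 and 2.

To describe what can be estimated without bias, put $Q_L=\mu_L*K$ and define the contraction
$$
T:L^2(Q_L)\to L^2(\mu_L),\qquad Ta(x)=\mathbb E\,a(x+Z).
$$
For a function $A$ on $B_L$, let
$$
\|A\|_L=\inf\{\|a\|_{L^2(Q_L)}:Ta=A\},\qquad V_L(t)=\|e_t\|_L^2,
$$
with $\inf\emptyset=\infty$. So $V_L(t)$ is the least second moment of an unbiased estimator of a wave of frequency $t$. The estimator $e_t/\varphi(t)$ shows that
$$
1\le V_L(t)\le|\varphi(t)|^{-2}. \tag{2.2}
$$

## 3. Versatile Noise and its Characterization

### 3.1. Arbitrary noise

For $0<r<L$, the *tent model* is
$$
m_\theta(x)=\tfrac14+\theta\,\tau_r(x),\qquad \tau_r(x)=(1-\|x\|_1/r)_+,\qquad \theta\in[\tfrac14,\tfrac12].
$$
It is a small ReLU network in which only the output weight is unknown.

**Theorem 3.1.** For any probability law $K$ on $\mathbb R^d$, the following are equivalent.

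(a) $K$ is versatile.

(b) For all $0<r<L$, the tent model has $\liminf_n\sqrt n\,R_n<\infty$.

(c) For all $0<r<L$, some nonzero $D\in L^2(\mu_L)$ vanishes outside $B_r$ and has $\|D\|_L<\infty$.

(d) For all $r,L>0$, some nonzero integrable $D$ vanishes outside $B_r$ and satisfies $V_L(t)\le|\widehat D(t)|^{-2}$ for all $t$.

Statements (c) and (d) involve neither a model nor the response noise. In particular, versatility does not depend on the law of $Z'$.

### 3.2. The logarithmic integral

Statement (d) asks for a function of small support whose Fourier transform decays as fast as $V_L^{-1/2}$. The uncertainty principle limits how fast this can be.

Call $K$ *radial* if it is spherically symmetric or if $d=1$. No symmetry is required when $d=1$. For radial $K$, both $V_L(t)$ and $|\varphi(t)|$ depend only on $s=|t|$, and we write them as $v_L(s)$ and $\phi(s)$.

**Theorem 3.2.** (i) A radial law is versatile if and only if
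$$
\int_0^\infty\frac{\log v_L(s)}{1+s^2}\,ds<\infty\qquad\text{for every }L>0. \tag{3.1}
$$
(ii) A product law $K_1\otimes K_2$ is versatile if and only if both factors are.

The theorem needs no density, moment or monotonicity assumption, and $\varphi$ may have zeros. By (2.2), a lower bound on $|\varphi|$ is enough to verify (3.1). The next result uses an upper bound to rule out versatility.

**Theorem 3.3.** Let $K$ be a law on $\mathbb R^d$ with $\mathbb E|Z|^\gamma<\infty$ for some $\gamma>0$. Suppose that $|\varphi(t)|\le e^{-\Omega(|t|)}$, where $\Omega:[0,\infty)\to[0,\infty]$ is nondecreasing and $\int_1^\infty\Omega(s)s^{-2}ds=\infty$. Then $\sqrt n\,R_n\to\infty$ in every tent model, even if the response is released exactly.

Combining (2.2), Theorem 3.2 and Theorem 3.3 with $\Omega=-\log\phi$ gives a test on the characteristic function alone.

**Corollary 3.1.** A radial law is versatile if
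$$
\int_0^\infty\frac{\log\phi(s)}{1+s^2}\,ds>-\infty. \tag{3.2}
$$
If $\phi$ is nonincreasing and $\mathbb E|Z|^\gamma<\infty$ for some $\gamma>0$, then (3.2) is also necessary.

The table applies these results to common laws. The scale of the noise does not affect the answer.

| Noise | $\phi(s)$ | Versatile |
|---|---|---|
| ZIL | $\delta+(1-\delta)(1+s^2)^{-1}$ | yes |
| Laplace, symmetric multivariate Laplace | $(1+s^2)^{-1}$ | yes |
| Density proportional to $e^{-\lvert z\rvert}$ on $\mathbb R^d$ | $(1+s^2)^{-(d+1)/2}$ | yes |
| Any univariate law supported on a half-line | satisfies (3.2), by (F1) in Section S1 | yes |
| Symmetric stable of index $\alpha$ | $e^{-s^\alpha}$ | exactly when $\alpha<1$ |
| Gaussian, logistic, Cauchy, Student | at most $Ce^{-cs}$ | no |

Take $Z'$ Laplace with scale $2/\varepsilon$, and give $Z$ independent Laplace coordinates with scale $4L\sqrt d/\varepsilon$. The release is then $\varepsilon$-LDP and the noise is versatile. With logistic coordinates of the same scale, the release is still $\varepsilon$-LDP, but no tent model is root-$n$ estimable. The privacy level therefore does not determine versatility.

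Monotonicity cannot simply be dropped from the converse in Corollary 3.1. Section S5 shows that every integer-valued noise is versatile, although its characteristic function can vanish on intervals. This is why the exact criterion uses $V_L$.

## 4. Estimation under Versatile Noise

### 4.1. Localized corrected estimating equations

A correct mean model gives $\mathbb E[A(X)\{Y-m_{\theta_0}(X)\}]=0$ for every bounded $A$. The analyst may therefore choose $A$ to vanish near the singularities of $m_\theta$. Both $A$ and $Am_\theta$ must then have unbiased estimators, and the following proposition supplies them.

**Proposition 4.1.** Assume statement (d) of Theorem 3.1. For every $L,\rho>0$ there are a nonzero real $C^\infty$ function $\chi_\rho$, supported in $B_{\rho/4}$, and a constant $C$ such that
$$
\|\chi_\rho(\cdot-x^\circ)f\|_L\le C\sup|f|
$$
for every $x^\circ\in\mathbb R^d$ and every bounded holomorphic $f$ on the complex polydisc of radius $2\rho$ about $x^\circ$.

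Call a rational triple $(x^\circ,\theta^\circ,\rho)$ *admissible* if $x^\circ+B_\rho\subset B_L$ and $m$ has a bounded holomorphic extension, real at real points, to the polydisc of radius $2\rho$ about $(x^\circ,\theta^\circ)$. Each admissible triple and each multi-index $\alpha$ give a cube and an instrument,
$$
U=\{\theta:\|\theta-\theta^\circ\|_\infty<\rho\},\qquad A(x)=x^\alpha\chi_\rho(x-x^\circ).
$$
Enumerate these pairs as $(U_k,A_k)$, $k\ge1$. For $\theta\in U_k$, let $a_k$ and $b_{k,\theta}$ be the solutions of least norm to $Ta_k=A_k$ and $Tb_{k,\theta}=A_km_\theta$. Define
$$
\psi_k(\theta)=\tilde Y a_k(\tilde X)-b_{k,\theta}(\tilde X).
$$
For $\theta\in U_k\cap\Theta$, independence of the noise gives
$$
\mathbb E\psi_k(\theta)=\int A_k\,(m_{\theta_0}-m_\theta)\,g\,d\mu_L. \tag{4.1}
$$
Write $\mathbb P_n$ for the sample average, and fix an enumeration of the $p$-tuples of indices.

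**Algorithm 1.** The inputs are the release (2.1), the model and an integer $k_0$.

*Step 1.* Let $\hat\theta$ minimize over $\Theta$ the criterion
$$
J_n(\theta)=\max\{|\mathbb P_n\psi_k(\theta)|:k\le k_0,\ \theta\in U_k\},\qquad\max\emptyset=0.
$$

*Step 2.* Among the first $n$ tuples $\psi=(\psi_{k_1},\dots,\psi_{k_p})^\top$, take the first such that $\hat\theta$ is farther than $n^{-1/4}$ from the complement of each of its cubes and $|\det\mathbb P_n\nabla\psi(\hat\theta)|>n^{-1/4}$. Output
$$
\check\theta=\hat\theta-\{\mathbb P_n\nabla\psi(\hat\theta)\}^{-1}\mathbb P_n\psi(\hat\theta).
$$
If there is no such tuple, output $\check\theta=\hat\theta$.

**Theorem 4.1.** Assume statement (d) of Theorem 3.1 and Conditions 1 and 2. There is a $k_0$, depending only on the model and the instruments, for which the following hold.

(i) $\mathbb E|\hat\theta-\theta_0|^2\le C/n$ uniformly over the model.

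(ii) Fix a law in the model with $\theta_0$ interior to $\Theta$. There is a first tuple $\psi$ whose cubes contain $\theta_0$ and for which $\Gamma=\mathbb E\nabla\psi(\theta_0)$ is nonsingular. With $\Sigma=\mathbb E\psi(\theta_0)\psi(\theta_0)^\top$,
$$
\sqrt n(\check\theta-\theta_0)\overset d\to N(0,\Gamma^{-1}\Sigma\Gamma^{-\top}).
$$
The sample versions of $\Gamma$ and $\Sigma$ at $\hat\theta$, for the tuple selected in Step 2, are consistent.

The algorithm only post-processes the release. Any number of analysts can run it on different models without further privacy loss.

### 4.2. Relation to work on measurement error

Corrected scores under Gaussian noise go back to Stefanski (1989). Dufraiche et al. (2026) use Gaussian deconvolution for learning from locally private examples, and Hong and Tamer (2003) treat smooth models under Laplace errors. Conditional scores (Stefanski and Carroll, 1987) handle canonical generalized linear models under Gaussian noise, so a law that is not versatile can still serve particular models. Tsiatis and Ma (2004) build estimators from the semiparametric efficient score. Our lower bounds show that this score is zero in a tent model with binary response whenever the noise is not versatile. Kormos and van der Vaart (2026) study identification and semiparametric inference under noninteractive local mechanisms.

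The closest work is Butucea and Taupin (2008), from whom we take the idea of smooth weights that vanish at singularities. For a scalar covariate and a nonvanishing $\varphi$ of order $|t|^{-a}e^{-b|t|^\kappa}$ with $\kappa<1$, they obtain the root-$n$ rate for several nonsmooth regression functions. They leave open whether another method could attain it for all regression functions and all error densities. Section 3 answers the conditional mean version of that question negatively, and identifies the exact restriction on the noise for piecewise analytic models. Their regression errors are independent of $X$, and our lower bounds do not cover that smaller model.

The analytic tools are classical. The link between small supports and logarithmic integrals goes back to Paley and Wiener and to Ingham (1934). The multiplier theorem of Beurling and Malliavin (1962) lets us dispense with regularity of $\varphi$. The function $V_L$ is a statistical analogue of the extremal majorants used in weighted approximation (Koosis, 1988, Chapter VI). Proposition 4.1 uses the division and cutoff techniques of Ehrenpreis (1960) and Hörmander (1962).

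## 5. Median Regression under Covariate Privacy

In quantile regression the singularity lies on $\{x:\alpha+\beta^\top x=y\}$. This set moves with the response, so an instrument depending only on $x$ cannot avoid it. We show that the obstacle affects every estimator.

Let $\nu$ be uniform on $[-1,1]$. Consider all laws of $(X,Y)$ whose density with respect to $\mu_L\otimes\nu$ lies in $[1/2,2]$ and whose conditional median is $\alpha+\beta^\top x$, with $|\alpha|+L|\beta|\le1/8$. The provider releases $Y_i$ exactly, together with $\tilde X_i\sim M(\cdot\mid X_i)$ drawn independently for each record. The kernel $M$ is fixed and need not be additive.

Let $Q$ be the law of $\tilde X$ when $X\sim\mu_L$. We say that $M$ has *finite $\chi^2$-information* if the joint law of $(X,\tilde X)$ then has a square integrable density with respect to $\mu_L\otimes Q$.

**Theorem 5.1.** If $M$ has finite $\chi^2$-information, then the minimax risk for $(\alpha,\beta)$ satisfies $\sqrt n\,R_n\to\infty$.

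An $\varepsilon$-LDP kernel has joint density at most $e^\varepsilon$, so it is covered. The Gaussian mechanism is covered as well. ZIL noise is not, because of its atom. The theorem does not apply to mechanisms that act on the covariates and response jointly, such as the interactive protocol of Liu and Hu (2026).

The proof rests on the fact that an integration operator is not of trace class. A related obstruction underlies lower bounds for private threshold queries (Edmonds, Nikolov and Ullman, 2020).

## 6. Discussion

Two kinds of nonsmoothness make different demands on a private release. Kinks in a correctly specified, regular, piecewise analytic mean are compatible with pure local privacy and root-$n$ inference, and Section 3 identifies the noise laws that achieve this. The jump in the median score is not compatible with them when the covariates are randomized on their own.

Two questions remain. For multivariate noise that is neither spherical nor a product of radial laws, Theorem 3.1 is exact, but we have not reduced it to an integral test. Also, $k_0$ comes from a compactness argument and the instruments are not optimized. Choosing among versatile laws by asymptotic variance would require a finer analysis.

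## Supplementary Material: Proofs

### S1. Tools

We use the following standard facts.

**(F1)** (Koosis, 1988, Chapter III.) A nonzero bounded holomorphic function $F$ on a half-plane bounded by $\mathbb R$, continuous up to $\mathbb R$, satisfies $\int\log|F(s)|(1+s^2)^{-1}ds>-\infty$. The same holds for a nonzero entire $F$ of exponential type at most $b$ that is bounded on $\mathbb R$. For such an entire $F$ and $y\ne0$,
$$
\log|F(x+iy)|\le b|y|+\frac1\pi\int\frac{|y|\log|F(s)|}{(x-s)^2+y^2}\,ds .
$$

**(F2)** (Beurling and Malliavin, 1962.) Let $S$ be entire of exponential type, with $\int\log^+|S(s)|(1+s^2)^{-1}ds<\infty$. For every $b>0$ there is a nonzero entire $f$ of exponential type at most $b$ such that $(1+|S|)|f|$ is bounded on $\mathbb R$.

**(F3)** (Paley–Wiener–Schwartz.) An entire function on $\mathbb C^d$ bounded by $Ce^{b|\operatorname{Im}z|}$ is the Fourier transform of a distribution supported in $B_b$.

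**(F4)** Given $0<r_1<r_2$, there are smooth functions $0\le\zeta_j\le1$, equal to $1$ on $B_{r_1}$ and supported in $B_{r_2}$, with $|\partial_i^k\zeta_j|\le(Cj)^k$ for $0\le k\le j$. Here $C$ depends only on $d,r_1,r_2$. To construct $\zeta_j$, convolve the indicator of $B_{(r_1+r_2)/2}$ with $j$ mollifiers of radius $(r_2-r_1)/(2j)$, and let each derivative fall on a different mollifier.

The adjoint of $T$ is $T^*u(\tilde X)=\mathbb E\{u(X)\mid\tilde X\}$, computed under $X\sim\mu_L$. The Riesz representation theorem, applied to the map $T^*u\mapsto\int Au\,d\mu_L$, gives
$$
\|A\|_L=\sup\Big\{\Big|\int Au\,d\mu_L\Big|:\|T^*u\|_{L^2(Q_L)}\le1\Big\}. \tag{S.1}
$$
Hence $\|\cdot\|_L$ obeys Minkowski's integral inequality. In particular, if $A$ and $\widehat A$ are integrable, Fourier inversion yields
$$
\|A\|_L\le(2\pi)^{-d}\int|\widehat A(t)|\,V_L(t)^{1/2}\,dt. \tag{S.2}
$$
Complex conjugation shows that $V_L(-t)=V_L(t)$.

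**Lemma S.1** (Hörmander's division estimate). Let $F,G$ be entire on $\mathbb C^d$, and let $M_R(\cdot)$ denote the maximum modulus on the complex ball of radius $R$ about $s$. Then
$$
|F(s)|\,M_R(G)^2\le M_{4R}(FG)\,M_{4R}(G).
$$

*Proof.* We may assume $F(s)\ne0$ and $M_{4R}(G)=1$. Let $z_1$ attain $M_R(G)$. In a complex line through $s$ and $z_1$, take the circle of radius $3R$ about $z_1$. Its Poisson kernel $P_s$ at $s$, relative to normalized arc length, is at most $2$. Since $\log|G|\le0$ on the circle, subharmonicity gives
$$
\begin{aligned}
\log|F(s)|&\le\int P_s\log|FG|-\int P_s\log|G|\\
&\le\log M_{4R}(FG)-2\int\log|G|\\
&\le\log M_{4R}(FG)-2\log|G(z_1)|.\qquad\square
\end{aligned}
$$

The next lemma is the usual consequence of zero information; see van der Vaart (1991).

**Lemma S.2.** Suppose that for every $\eta>0$ and all sufficiently small $s>0$, the model contains two laws whose parameters are at distance $s$ and whose released records have $\chi^2$-divergence at most $\eta^2s^2$. Then $\sqrt n\,R_n\to\infty$.

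*Proof.* For large $n$, take $s=1/(2\eta\sqrt n)$. The two samples have Kullback–Leibler divergence at most $1/4$, and hence total variation distance below $1/2$. Le Cam's inequality gives $R_n\ge s/4$. Thus $\liminf\sqrt n\,R_n\ge1/(8\eta)$ for every $\eta$. $\square$

### S2. Proof of Proposition 4.1

Translation does not change the modulus of a Fourier transform, and we shall use (S.2). So we may take $x^\circ=0$. Put $\ell(s)=\frac12\log V_L(s)\ge0$ for $s\in\mathbb R^d$.

*Step 1: cutting off an analytic function.* Use (F4) with radii $\rho/4$ and $\rho/2$. Let $h$ be holomorphic and bounded by $1$ on the polydisc of radius $\rho$. Cauchy's estimate gives $|\partial_i^kh|\le k!(2/\rho)^k$ on $B_{\rho/2}$. Leibniz's rule and integration by parts then give
$$
|\widehat{\zeta_jh}(w)|\le C\min\{1,(C_0j/|w|)^j\}, \tag{S.3}
$$
where $C$ and $C_0$ depend only on $d$ and $\rho$. Set
$$
\kappa=\max(2eC_0,1/L),\qquad \vartheta=\frac{\log2}{\log(48L\kappa)},\qquad N=\lceil8/\vartheta\rceil .
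$$
Only now choose
$$
r\le\min\{L,\ \vartheta/(16\kappa),\ \rho/(4N+4)\},
$$
and take $D$ from statement (d). Since $V_L$ is even, the real and imaginary parts of $D$ satisfy the same bound. We may thus assume that $D$ is real and, after shrinking it, that $\int|D|\le1$. Then $|\widehat D(z)|\le e^{r|\operatorname{Im}z|}$.

*Step 2: $\widehat D$ is small near every point where $V_L$ is large.* For $\|T^*u\|\le1$, let $F_u(z)=\int e^{iz^\top x}u(x)\,d\mu_L(x)$. By (S.1), $\sup_u|F_u(s)|=e^{\ell(s)}$ for real $s$. So $|F_u\widehat D|\le1$ on $\mathbb R^d$. This product has exponential type at most $2L$. Applying (F1) along real directions gives
$$
|F_u(z)\widehat D(z)|\le e^{2L|\operatorname{Im}z|}.
$$
Apply Lemma S.1 at a real point $s$ and take the supremum over $u$. For every $R>0$,
$$
M_R(\widehat D)^2\le e^{12LR-\ell(s)}.
$$
Since $\widehat D\not\equiv0$, this shows that $\ell=\ell(s)$ is finite.

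Suppose $\ell>0$ and take $R=\ell/(24L)$, so that $\log M_R(\widehat D)\le-\ell/4$. Also $\log M_{2\kappa\ell}(\widehat D)\le2\kappa\ell r$. Hadamard's three circles theorem, on complex lines through $s$ and with radii $R<\kappa\ell<2\kappa\ell$, gives
$$
\log M_{\kappa\ell}(\widehat D)\le-\vartheta\ell/4+2\kappa\ell r\le-\vartheta\ell/8 .
$$
Consequently, for real $s$ and $t$,
$$
|\widehat D(t)|^N\le e^{-\ell(s)}\quad\text{whenever }|t-s|\le\kappa\ell(s). \tag{S.4}
$$
This also holds when $\ell(s)=0$.

*Step 3: multiplication.* Let $\omega$ be any smooth function supported in $B_r$, and put $\chi=D^{*N}*\omega$. It is smooth and supported in $B_{\rho/4}$, so $\chi h=\chi\cdot\zeta_jh$ for every $j$. Hence
$$
\widehat{\chi h}(s)=(2\pi)^{-d}\int\widehat D(s-w)^N\,\widehat\omega(s-w)\,\widehat{\zeta_jh}(w)\,dw .
$$
If $\ell(s)\ge1$, choose $j=\lceil\ell(s)\rceil\le2\ell(s)$. On $|w|\le\kappa\ell(s)$, use (S.4). On the complement, (S.3) bounds the last factor by $Ce^{-j}$. We obtain
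$$
|\widehat{\chi h}(s)|\le C\|\widehat\omega\|_{L^1}\,e^{-\ell(s)}. \tag{S.5}
$$
For $\ell(s)<1$ the same bound follows from $|\widehat D|\le1$.

Fix a nonzero real $\omega$ and let $\chi_\rho=D^{*N}*\omega$. It is nonzero because its transform is a product of nonzero entire functions. Let $|f|\le1$ on the polydisc of radius $2\rho$. Each derivative of $\chi_\rho f$ of order at most $d+1$ is a finite sum of terms $(D^{*N}*\partial^\alpha\omega)\,\partial^\beta f$, and $|\partial^\beta f|\le C$ on the polydisc of radius $\rho$. Applying (S.5) to each term gives
$$
|\widehat{\chi_\rho f}(s)|\le C(1+|s|)^{-d-1}V_L(s)^{-1/2}.
$$
The proposition follows from (S.2). $\square$

### S3. Proof of Theorem 4.1

*Step 1: the instruments are complete.* We claim that
$$
\text{if }\theta\in\Theta,\ w\in L^1(\mu_L)\text{ and }\int A_kw\,d\mu_L=0\text{ whenever }\theta\in U_k,\text{ then }w=0. \tag{S.6}
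$$
Let $x$ be an interior point of $B_L$ at which Condition 1(ii) holds for $\theta$. For small rational $\rho$, all rational $x^\circ$ and $\theta^\circ$ within $\rho$ of $x$ and $\theta$ give admissible triples. Choose $x^\circ$ with $\chi_\rho(x-x^\circ)\ne0$. All moments of the compactly supported function $\chi_\rho(\cdot-x^\circ)w$ vanish, so that function is zero. Thus $w=0$ almost everywhere near $x$. Such points $x$ have full measure, which proves (S.6).

*Step 2: finitely many instruments suffice.* We claim that for some $k_0$ and $c>0$, and for all $\theta,\theta_0,g$,
$$
\max_{k\le k_0:\ \theta\in U_k}\Big|\int A_k(m_{\theta_0}-m_\theta)g\,d\mu_L\Big|\ge c|\theta-\theta_0| . \tag{S.7}
$$
Otherwise, for every $j$ the inequality fails with $k_0=j$ and $c=1/j$, at some $\theta_j\ne\theta_{0j}$ and $g_j$. Pass to a subsequence along which $\theta_j\to\theta$, $\theta_{0j}\to\theta_0$, the unit vectors in the directions $\theta_{0j}-\theta_j$ converge to $v$, and $g_j\to g$ weak-$*$ in $L^\infty$. Then $g\ge1/2$.

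By Condition 1, the functions $(m_{\theta_{0j}}-m_{\theta_j})/|\theta_{0j}-\theta_j|$ are uniformly bounded and converge almost everywhere, hence in $L^1$. Their limit $w$ is $(m_{\theta_0}-m_\theta)/|\theta_0-\theta|$ if $\theta\ne\theta_0$, and $v^\top\dot m_\theta$ otherwise. By Condition 2, $w\ne0$. The cubes are open, so passing to the limit gives $\int A_kwg\,d\mu_L=0$ whenever $\theta\in U_k$. This contradicts (S.6).

*Step 3: stochastic error.* Fix $k$ and expand $m_\theta(x)=\sum_\beta m_{[\beta]}(x)(\theta-\theta^\circ)^\beta$. Cauchy's estimate gives $\sup|m_{[\beta]}|\le C(2\rho)^{-|\beta|}$ on the polydisc in $x$. By Proposition 4.1, the least norm solution of $Tb_{[\beta]}=A_km_{[\beta]}$ has norm at most $C(2\rho)^{-|\beta|}$. We use the version
$$
b_{k,\theta}=\sum_\beta b_{[\beta]}(\theta-\theta^\circ)^\beta .
$$
The function $\sum_\beta(1+|\beta|)^2\rho^{|\beta|}|b_{[\beta]}|$ lies in $L^2(Q_L)$, and the law of $\tilde X$ is at most $2Q_L$. So $\psi_k$ and its first two derivatives have a square integrable envelope on $U_k$. Summing the standard deviations of the terms of the series shows that
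$$
\Delta_n=\max_{k\le k_0}\sup_{\theta\in U_k}|\mathbb P_n\psi_k(\theta)-\mathbb E\psi_k(\theta)|
$$
satisfies $\mathbb E\Delta_n^2\le C/n$ uniformly over the model.

The criterion $J_n$ is lower semicontinuous, so it has a measurable minimizer. By (4.1), $J_n(\theta_0)\le\Delta_n$. Then (S.7) gives
$$
c|\hat\theta-\theta_0|\le J_n(\hat\theta)+\Delta_n\le2\Delta_n,
$$
which proves (i).

*Step 4: normality.* Consider the vectors $\mathbb E\nabla\psi_k(\theta_0)=-\int A_k\dot m_{\theta_0}g\,d\mu_L$ with $\theta_0\in U_k$. By (S.6) and Condition 2(ii), no nonzero vector is orthogonal to all of them. Hence the tuple in (ii) exists.

For any fixed tuple whose cubes contain $\theta_0$, part (i) and the envelopes give
$$
\mathbb P_n\nabla\psi(\hat\theta)=\mathbb E\nabla\psi(\theta_0)+O_p(n^{-1/2}).
$$
The tuple in (ii) therefore passes both tests in Step 2 of the algorithm with probability tending to one. Each of the finitely many earlier tuples has either a cube that misses $\theta_0$ or a singular expected Jacobian. It fails the corresponding test with probability tending to one.

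Taylor's theorem now gives $\check\theta-\theta_0=-\Gamma^{-1}\mathbb P_n\psi(\theta_0)+O_p(n^{-1})$, and the central limit theorem applies. Consistency of the two sample matrices follows from the envelopes. $\square$

### S4. Proof of Theorem 3.1

The tent model satisfies Conditions 1 and 2, so (a) implies (b). Theorem 4.1 shows that (d) implies (a).

*(b) implies (c).* Suppose (c) fails for some $r<L$. Write $\tau=\tau_r$ and $m=(1+\tau)/4$. In the real space $L^2(Q_L)\oplus L^2(Q_L)$, consider
$$
\mathcal N=\Big\{(T^*(mh),T^*h):h\text{ bounded},\ \int h\,d\mu_L=0\Big\}.
$$
Let $(a,b)$ be orthogonal to $\mathcal N$, and put $A=Ta$ and $B=Tb$. Then $Am+B$ equals a constant $c_0$, so
$$
\tau A=4c_0-4B-A=T(4c_0-4b-a).
$$
Thus $\tau A$ has finite norm $\|\cdot\|_L$ and vanishes outside $B_r$. Since (c) fails, $\tau A=0$. It follows that $(a,b)$ is orthogonal to $(T^*\tau,0)$.

Hence $(T^*\tau,0)$ lies in the closure of $\mathcal N$. For every $\eta>0$ there is a bounded $h$ with mean zero such that
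$$
\|T^*(mh-\tau)\|\le\eta,\qquad\|T^*h\|\le\eta .
$$
Take Bernoulli responses, and compare $(\theta,g)=(1/4,\,1+sh)$ with $(1/4+s,\,1)$. Both belong to the model for small $s$.

Consider the two densities of $(\tilde X,Y)$ with respect to $Q_L$ times counting measure. They differ by $sT^*(mh-\tau)$ at $Y=1$, and by $sT^*h-sT^*(mh-\tau)$ at $Y=0$. The second density is at least $1/4$. The $\chi^2$-divergence is therefore at most $20\eta^2s^2$, and adding $Z'$ cannot increase it. Lemma S.2 shows that (b) fails.

*(c) implies (d).* We may assume $r\le L$. Take a nonzero $D$ vanishing outside $B_r$ with $\|D\|_{3L}<\infty$. If $|y|\le2L$, then $B_L-y\subset B_{3L}$. Translating an unbiased estimator of $D$ therefore gives $\|D(\cdot-y)\|_L\le3^{d/2}\|D\|_{3L}$. For $x\in B_L$,
$$
\widehat D(t)\,e_t(x)=\int_{|y|\le2L}D(x-y)\,e^{it^\top y}\,dy .
$$
Minkowski's inequality gives $\|\widehat D(t)e_t\|_L\le C$ for all $t$. Rescaling $D$ proves (d). $\square$

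### S5. Proof of Theorem 3.2

Extend $v_L$ evenly to $\mathbb R$.

*Necessity in (i).* Take $D$ from (d), and a unit vector $v$ for which $s\mapsto\widehat D(sv)$ is not identically zero. Then $\log v_L(s)\le-2\log|\widehat D(sv)|$, and (F1) gives (3.1).

*Sufficiency in (i).* Fix $L$. We first show that $v_L$ agrees almost everywhere with an entire function of exponential type.

By Gram–Schmidt, choose real $u_j\in L^2(\mu_L)$ such that the $T^*u_j$ form an orthonormal basis of the closure of the range of $T^*$. Put $F_j(z)=\int e^{izx_1}u_j\,d\mu_L$ for $z\in\mathbb C$. Solutions of least norm lie in that closure. So Parseval's identity gives $v_L(s)=\sum_j|F_j(s)|^2$ whenever $v_L(s)<\infty$, which holds almost everywhere by (3.1).

The functions
$$
S_J(z)=\sum_{j\le J}F_j(z)F_j(-z)
$$
have exponential type at most $2L$. On $\mathbb R$ they are bounded and satisfy $0\le S_J\le v_L$. By (F1),
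$$
\log|S_J(x+iy)|\le2L|y|+\frac1\pi\int\frac{|y|\log v_L(s)}{(x-s)^2+y^2}\,ds .
$$
Average this inequality over the disc of radius $R=1+|z|$ about a point $z$. The area integral of $|y|/\{(x-s)^2+y^2\}$ over that disc is at most $CR$ for all $s$, and at most $CR^3/s^2$ for $|s|\ge4R$. It is thus at most $CR^3/(1+s^2)$. Subharmonicity and (3.1) give
$$
\log|S_J(z)|\le C(1+|z|),
$$
with $C$ independent of $J$. The $S_J$ increase with $J$ on $\mathbb R$. By Vitali's theorem they converge to an entire function $S$ of exponential type, and $S=v_L$ almost everywhere.

Given $0<r<L$, apply (F2) to $S$ with $b=r/(d+4)$, and put
$$
G(z)=f(z)f(-z)\Big(\frac{\sin bz}{bz}\Big)^{d+2}.
$$
This function is nonzero, even, bounded on $\mathbb R$ and of exponential type at most $r$. Moreover,
$$
|G(s)|\,v_L(s)^{1/2}\le C(1+|s|)^{-d-2}\quad\text{for almost every }s .
$$
Since $G$ is even, $G(\sqrt{z^\top z})$ is entire on $\mathbb C^d$. It is bounded by $Ce^{r|\operatorname{Im}z|}$, by (F1) and the inequality $|\operatorname{Im}\sqrt{z^\top z}|\le|\operatorname{Im}z|$. It is also integrable on $\mathbb R^d$. By (F3), $G(|t|)=\widehat D(t)$ for a nonzero continuous $D$ supported in $B_r$. Now (S.2) gives $\|D\|_L<\infty$, which is (c).

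*Part (ii).* Suppose both factors satisfy (c). Take $D_1,D_2$ supported in balls of radius $r/2$, with unbiased estimators $a_1,a_2$ on the balls of radius $L$. Then $a_1\otimes a_2$ is unbiased for $D_1\otimes D_2$. It is square integrable because $B_L$ lies in the product of those two balls.

Conversely, suppose the product law satisfies (c). Take a nonzero $D$ supported in $B_r$, with a square integrable unbiased estimator $a$ on $B_{2L}$. Choose a bounded $h$, supported in the ball of radius $L$ in the second factor, such that $D_1(x_1)=\int D(x_1,x_2)h(x_2)\,dx_2$ is nonzero. With $Z_2\sim K_2$, the function
$$
a_1(w)=\mathbb E\int a(w,x_2+Z_2)\,h(x_2)\,dx_2
$$
is unbiased for $D_1$ on the ball of radius $L$. It is square integrable by Jensen's inequality. So $K_1$ satisfies (c), and by symmetry so does $K_2$. $\square$

*Integer-valued noise.* Let $K$ be supported on $\mathbb Z$. Its integer translates are linearly independent, because $\varphi\ne0$ near the origin. So there is a finitely supported sequence $(c_k)$ with $\sum_kc_kK(\{k-j\})=\mathbf 1(j=0)$ for $|j|\le L+1$. For bounded $D$ supported in $[-1,1]$, the function $\sum_kc_kD(\cdot-k)$ is then unbiased for $D$ on $B_L$. Thus (c) holds. This includes the law whose characteristic function is the $2\pi$-periodic extension of $(1-|t|)_+$, for which (3.2) fails.

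### S6. Proof of Theorem 3.3

Fix $r<L$, and let $D$ vanish outside $B_r$ with $\|D\|_L<\infty$. By the argument for "(b) implies (c)", it suffices to prove that $D=0$.

Use (F4) with radii $r$ and $L$, so that $|\widehat{\zeta_j}(w)|\le C(C_0j/|w|)^j$ for some $C_0$. For large $|t|$, take $j=\lfloor|t|/(2eC_0)\rfloor$ and $u=e_{-t}\zeta_j$. We have $|T^*u|\le1$, and the measure $(T^*u)Q_L$ equals $(u\mu_L)*K$. Hence (S.1) gives
$$
|\widehat D(t)|^2\le C\|T^*u\|_{L^2(Q_L)}^2\le C\|u*K\|_{L^1(\mathbb R^d)}.
$$
For $H\ge1$, split the last integral at radius $L+H$. The Cauchy–Schwarz and Markov inequalities give
$$
\|u*K\|_{L^1}\le CH^{d/2}\|u*K\|_{L^2}+CH^{-\gamma}.
$$
By Plancherel's theorem, splitting at $|w|=|t|/2$,
$$
\|u*K\|_{L^2}^2=C\int|\widehat{\zeta_j}(w)|^2|\varphi(t-w)|^2\,dw\le Ce^{-2\Omega(|t|/2)}+Ce^{-c|t|}.
$$
Put $\Omega_1(s)=\min\{\Omega(s/2),s\}$, and take $H=e^{c'\Omega_1(|t|)}$ with $c'$ small. We obtain $|\widehat D(t)|\le Ce^{-c\Omega_1(|t|)}$ for all large $|t|$.

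Next, $\int_1^\infty\Omega_1(s)s^{-2}ds=\infty$. This is clear if $\Omega(s/2)<s$ for all large $s$. Otherwise there are arbitrarily large $s$ with $\Omega_1(s)=s$, and by monotonicity each such interval $[s,2s]$ contributes at least $1/2$.

By (F1), $\widehat D$ vanishes on every line through the origin. Hence $D=0$. $\square$

### S7. Proof of Theorem 5.1

Here $Ta(x)=\int a\,dM(\cdot\mid x)$. By assumption, $T:L^2(Q)\to L^2(\mu_L)$ is Hilbert–Schmidt. We let $T$ and $T^*$ act on functions of two variables with $y$ held fixed.

*Step 1: a submodel.* Put $q(x)=x_1/(16L)$ and $\sigma(x,y)=\operatorname{sign}\{y-q(x)\}$. For $0\le s\le1/16$, let
$$
f_s(x,y)=1+\frac{2\{s+q(x)\}}{1-\{s+q(x)\}^2}\,y .
$$
This density lies in $[0.7,1.3]$, and direct integration shows that its conditional median is $s+q(x)$. Also $f_s=f_0+s\dot f+O(s^2)$ uniformly, where $\dot f$ is bounded and has integral zero.

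Let $\mathcal H$ be the set of bounded $h(x,y)$ with integral zero and with $\int h\sigma\,d\nu=0$ for almost every $x$. For $h\in\mathcal H$ and small $s$, the density $f_0+sh$ belongs to the model and has median $q$.

The orthogonal complement of $\mathcal H$ in $L^2(\mu_L\otimes\nu)$ consists of the functions $A(x)\sigma(x,y)+c_0$. Indeed, projection onto the orthogonal complement of these functions first subtracts $\sigma\int h\sigma\,d\nu$, and then a multiple of $1-\sigma\int\sigma\,d\nu$. Both operations preserve boundedness.

*Step 2: there is no informative unbiased estimating function.* Let $a\in L^2(Q\otimes\nu)$ be real and orthogonal to $T^*\mathcal H$. After subtracting a constant from $a$, we have $Ta=A\sigma$. We show that $A=0$.

The operator $H_a:w\mapsto\int a(\cdot,y)w(y)\,d\nu(y)$ is Hilbert–Schmidt. For $j\ge1$, set
$$
w_j(y)=e^{16\pi ij(y+1/16)}\,\mathbf 1(|y|\le1/16),\qquad u_j(x)=\operatorname{sign}\{A(x)\}\,w_j(q(x)).
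$$
The $w_j$ are orthogonal with equal norms. The $u_j$ satisfy Bessel's inequality up to a constant, because $q(X)$ has a bounded density. Therefore
$$
\sum_j|\langle TH_aw_j,u_j\rangle|\le\Big(\sum_j\|H_aw_j\|^2\Big)^{1/2}\Big(\sum_j\|T^*u_j\|^2\Big)^{1/2}<\infty .
$$
On the other hand, $TH_a$ has kernel $A\sigma$, and $\int\sigma w_j\,d\nu=\{1-w_j(q)\}/(16\pi ij)$. Hence
$$
\langle TH_aw_j,u_j\rangle=\frac1{16\pi ij}\Big\{\int|A|\,\overline{w_j(q)}\,d\mu_L-\int|A|\,d\mu_L\Big\}.
$$
The first integral tends to zero by the Riemann–Lebesgue lemma. Since $\sum_j1/j$ diverges, summability forces $A=0$.

*Step 3: conclusion.* Every function orthogonal to $T^*\mathcal H$ is thus mapped by $T$ to a constant, and so is orthogonal to $T^*\dot f$. Hence for every $\eta>0$ there is an $h\in\mathcal H$ with $\|T^*(\dot f-h)\|\le\eta$.

The laws $f_0+sh$ and $f_s$ have parameters at distance $s$. Their released records have densities $T^*(f_0+sh)$ and $T^*f_s\ge1/2$ with respect to $Q\otimes\nu$. The $\chi^2$-divergence is at most $2(\eta s+Cs^2)^2$, which is at most $8\eta^2s^2$ for small $s$. Lemma S.2 completes the proof. $\square$
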